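\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The number of sample averages needed for an optimal
$(\epsilon,\delta)$-approximation of a mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber showed how to estimate the mean of a random variable with relative
standard deviation at most $c$, to relative error $\epsilon$ and with failure
probability $\delta$, from $(2+o(1))c^2\epsilon^{-2}\ln(4/\delta)$ samples.
His estimate is the sample average of one function, but a first round of samples
is used to choose that function. We ask how many sample averages are needed
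when the functions are continuous and fixed in advance. The answer is
$\Theta(\sqrt{\ln(1/\delta)})$. That many explicit averages attain the optimal
constant 2, and for small $\epsilon$ that many are needed to come within any
fixed factor of it. More generally, with $d$ averages the best constant is
$\exp(\Theta(1+\ln(1/\delta)/d^2))$. For comparison, median-of-means keeps on
the order of $\ln(1/\delta)$ averages.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be iid copies of a real random variable $X$ for which
\begin{equation}
\label{EQN:class}
\mean[X]=\mu>0, \qquad \mean[(X-\mu)^2]\leq c^2\mu^2 .
\end{equation}
The constant $c>0$ is known, while $\mu$ can have any order of magnitude. An
estimate $\hat\mu$ is an \emph{$(\epsilon,\delta)$-approximation} if
$\prob(|\hat\mu-\mu|>\epsilon\mu)\leq\delta$ whenever \eqref{EQN:class} holds.
Throughout, $\delta\in(0,1)$ and
\[
L=\ln(4/\delta).
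\]
A method that uses $(S+o(1))c^2\epsilon^{-2}L$ samples as $\epsilon\to0$ has
\emph{scale factor} $S$. The term comes from Huber~\cite{huber2017}, who
normalizes by $\ln(1/\delta)$ instead of $L$. As $\delta\to0$, normal samples
rule out a scale factor below 2 (see~\cite[Proposition 6.1]{catoni2012}).

Huber reaches $S=2$ in two rounds. The first round finds a rough value of
$\mu$, which is used to pick a function that damps outliers. The second round
averages that function over fresh samples. Since $\epsilon\to0$, even a plain
sample mean of $O((1+c^2)/(\epsilon\delta))$ draws would do for the first round.
So two sample averages suffice, provided the second function may depend on the
first average. This work determines what happens when it may not.

\begin{definition}
A \emph{one-round scheme with $d$ averages} consists of a sample size $n$, a
continuous map $f:\real\to\real^d$, and a measurable map $g:\real^d\to\real$.
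All three may depend on $c$, $\epsilon$ and $\delta$. The output is
\[
\hat\mu=g\left(\frac{f(X_1)+\cdots+f(X_n)}{n}\right).
\]
\end{definition}

These are the method-of-moments estimators, with complete freedom to choose the
moments. They can be computed from $d$ running totals, and totals from separate
machines are combined by adding them. Some regularity of $f$ has to be assumed.
Otherwise one could round $X$ to a fine countable grid and send the $j$th grid
point to $e^j$, and a single sum would encode the entire rounded sample.

Earlier methods sit at two extremes. The sample mean has $d=1$, and needs on the
order of $c^2\epsilon^{-2}/\delta$ samples. The estimators with sharp constants
return to the individual samples after learning where the data lie. These
include Catoni's $M$-estimator~\cite{catoni2012}, Huber's later version for
relative error~\cite{huber2019}, the estimator of Lee and
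Valiant~\cite{leev2021}, and the optimized $M$-estimators of van Parys and
Zwart~\cite{vanparysz2026}. Between the extremes is
median-of-means~\cite{nemirovskyy1983,jerrumvv1986,alonms1999}, which keeps
$\Theta(L)$ averages over disjoint blocks of data and has a larger scale factor.
Minsker and Strawn~\cite{minskers2017} study it for distributed data, and remark
that Catoni's estimator is hard to use in that setting.

Related questions have been asked in other areas. Moments~\cite{gan2018} and
geometric bins~\cite{masson2019} are both used as mergeable summaries for
quantiles. Wagstaff et al.~\cite{wagstaff2019} showed that $n$ continuous sums
are needed to represent every continuous symmetric function of $n$ numbers, and
Syed, Nambiar, and Siegel~\cite{syed2026} obtain bounds of this kind from the
Borsuk--Ulam theorem. Those bounds concern all possible inputs, whereas an
estimator is allowed to fail on unlikely ones. We know of no earlier scheme with
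bounded scale factor that keeps $o(L)$ fixed averages, and of no earlier lower
bound on their number that grows with $L$.

The scheme given here has the following properties.
\begin{itemize}
\item It has scale factor 2 under \eqref{EQN:class} alone.
\item It keeps $O(\sqrt L)$ averages, a number that does not depend on
$\epsilon$, $c$, or $\mu$.
\item No one-round scheme with bounded scale factor keeps fewer, apart from a
constant factor.
\end{itemize}

The scheme has an integer parameter $q$ that trades samples for averages. Taking
$q=2$ below gives $V=c^2$ and scale factor 2.

\begin{theorem}
\label{THM:upper}
Let $q\geq2$ be an integer, let $V=(q-1)(1+c^2)-1$, and suppose that
$\eta=\epsilon(1+1/V)^2\leq1/5$. There is a one-round scheme that is an
$(\epsilon,\delta)$-approximation, with
\[
n=\left\lceil\frac{2V\epsilon^{-2}\ln(4/\delta)}{1-2\eta}\right\rceil
\qquad\text{and}\qquad
d\leq 50+20\sqrt{\frac{\ln(4/\delta)}{\ln q}} .
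\]
\end{theorem}

Both the square root and the form of the trade-off are forced.

\begin{theorem}
\label{THM:lower}
There is an absolute constant $C$ for which the following holds. Let
$\delta\leq1/4$, $S\geq2$, and $\epsilon\leq\min(1,c^2)/(CS^2L^3)$. Suppose a
one-round scheme with $d$ averages and $n\leq Sc^2\epsilon^{-2}L$ samples is an
$(\epsilon,\delta)$-approximation, even just for nonnegative $X$. Then
\[
d\geq\sqrt{\frac{\ln(4/\delta)}{C\ln S}} .
\]
\end{theorem}

Let $n_d(\epsilon)$ be the least sample size of a one-round
$(\epsilon,\delta)$-approximation with $d$ averages, and let
$S_d=\limsup_{\epsilon\to0}n_d(\epsilon)\epsilon^2/(c^2L)$ be the best scale
factor.

\begin{corollary}
\label{COR:tradeoff}
For all $c\geq1$, $\delta\leq1/4$ and $d\geq1$, the quantity $\ln(2+S_d)$ lies
between two positive absolute constants times $1+L/d^2$.
\end{corollary}

So the factor $1/\delta$ in Chebyshev's inequality becomes
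$\delta^{-\Theta(1/d^2)}$ when $d$ averages are kept.

Section~\ref{SEC:algorithm} gives the scheme and proves Theorem~\ref{THM:upper}.
Section~\ref{SEC:lower} proves Theorem~\ref{THM:lower} and the corollary.
Section~\ref{SEC:applications} applies the scheme to approximate counting and
notes the limits of the results.

\section{The Algorithm}
\label{SEC:algorithm}

The square root has a simple source. A sample may contain many outliers, but they
have few distinct orders of magnitude. The chance of seeing a value $k$ orders
beyond the typical maximum is exponentially small in $k$. Seeing $s$ different
such orders therefore has probability exponentially small in $1+2+\cdots+s$,
which is below $\delta$ once $s$ is a multiple of $\sqrt L$. After rounding to a
geometric grid, a polynomial of degree $O(s)$ can vanish on all of the outliers.
Annihilating a sparse set by a polynomial goes back to Prony's method, and
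nonnegative polynomials play this role in sparse recovery~\cite{donohot2005}.

For an integer $j$, let \emph{cell $j$} be $\{x:q^{j-1}\leq x^2<q^j\}$, and call
$q^{j-1}$ and $q^j$ its \emph{endpoints}. A cell is \emph{occupied} if it contains
some $X_i$. For a function $p$ on $[0,\infty)$, let $Ip$ agree with $p$ at 0 and
at every integer power of $q$, and be linear between consecutive powers. Let
$m_k=Ip$ for $p(z)=z^k$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and set
\[
G=q-1,\quad a=\epsilon/V,\quad
r=3+\lceil\log_qL\rceil+\left\lceil\sqrt{2L/\ln q}\right\rceil,\quad D=4r+4 .
\]

With $n$ as in Theorem~\ref{THM:upper}, the algorithm has two steps. Only the
first looks at the samples.
\begin{enumerate}
\item For $k=0,\ldots,D$ and both signs, record
\[
A_k^\pm=\frac1n\sum_{i=1}^n (X_i)_\pm\, m_k(X_i^2).
\]
\item For $\alpha>0$, call $p(z)=\sum_{k=0}^Dp_kz^k$ \emph{admissible} if
$p(z)\geq(1-\alpha^2z/6)_+$ for all $z\geq0$. Let
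\[
T^\pm(\alpha)=\inf\left\{\sum_{k=0}^Dp_kA_k^\pm : p\text{ admissible}\right\}.
\]
For $\theta>0$, let $\alpha_\theta=Ga/\theta$ and
$M(\theta)=T^+(\alpha_\theta)-T^-(\alpha_\theta)$. Output
\[
\hat\mu=\sup\{\theta>0:M(\theta)>\theta\},
\]
or 0 if this set is empty.
\end{enumerate}

The functions in Step 1 are continuous, and there are $8r+10$ of them. Since
$\ln L\leq(2/e)\sqrt L\leq\sqrt{L\ln q}$, this is at most
$50+8(1+\sqrt2)\sqrt{L/\ln q}$, which gives the bound on $d$.

Because $I$ is linear,
\begin{equation}
\label{EQN:linear}
\sum_kp_kA_k^\pm=\frac1n\sum_i(X_i)_\pm\,(Ip)(X_i^2).
\end{equation}
The polynomial $p=1$ is admissible, so $0\leq T^\pm\leq A_0^\pm$ and $\hat\mu$ is
finite. Each $T^\pm$ is an infimum of linear functions of the averages, and it is
convex, hence continuous, in $\alpha^2$. So the supremum can be restricted to
rational $\theta$, and $\hat\mu$ is measurable. Finding $T^\pm(\alpha)$ is a
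classical moment problem, which can be written as a semidefinite
program~\cite{bertsimasp2005}.

The following consequences of the definitions are used several times:
\begin{equation}
\label{EQN:basic}
G(1+c^2)=V+1,\qquad Gc^2\leq V,\qquad
\max\{\epsilon,\,a,\,(V+1)a\}\leq\eta\leq1/5 .
\end{equation}

\subsection{The first step of the algorithm}

The aim here is to show that the recorded averages act like the average of a
function that damps outliers, at whatever scale turns out to be needed. Define
\[
U(u)=G\ln\left(1+\frac{u+u^2/2}{G}\right),\qquad u\in\real .
\]
When $q=2$, the functions $-U(-u)$ and $U(u)$ are Catoni's lower and upper
envelopes~\cite{catoni2012}. The use of $u-u^3/6$ between them is due to Catoni
and Giulini~\cite{catonig2017}, and also appears in~\cite{huber2019}.

\begin{lemma}
\label{LEM:envelope}
Let $u>0$ and $\zeta\leq u^2\leq q\zeta$. Let $\chi$ be the value at $u^2$ of the
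linear function that agrees with $e^{-z/6}$ at $z=\zeta$ and $z=q\zeta$. Then
\[
-U(-u)\leq(u-u^3/6)_+\qquad\text{and}\qquad u\chi\leq U(u).
\]
\end{lemma}

\begin{proof}
Bernoulli's inequality gives $-U(-u)\leq-\ln(1-u+u^2/2)$. The right side is at
most 0 for $u\geq2$. It vanishes at 0, and on $[0,2]$ its derivative is
\[
1-\frac{u^2/2}{1-u+u^2/2}\leq1-\frac{u^2}{2}.
\]
This proves the first inequality.

For the second, note that
$u\chi\leq ue^{-u^2/(6q)}\leq\min(u,\sqrt{3q/e})$. Suppose $q\geq3$, so that
$G\geq2$ and $\sqrt{3q/e}\leq G$. For $u\leq G$,
\[
e^{u/G}\leq1+u/G+u^2/G^2\leq1+(u+u^2/2)/G .
\]
As $U$ increases on $[0,\infty)$, it follows that $U(u)\geq\min(u,G)\geq u\chi$.

Now suppose $q=2$. For $u\geq2$ we have $u\chi\leq\sqrt{6/e}<\ln5\leq U(u)$. For
$u\leq2$, use $e^{-z/6}\leq1-z/6+z^2/72$. The linear interpolant of $z^2$ on
$[\zeta,2\zeta]$ is $3\zeta z-2\zeta^2\leq9z^2/8$, so
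$u\chi\leq u-u^3/6+u^5/64$. This polynomial and $U$ both vanish at 0, and on
$[0,2]$,
\[
U'(u)-\left(1-\frac{u^2}{2}+\frac{5u^4}{64}\right)
=\frac{u^3}{2}\left[\frac{1+u/2}{1+u+u^2/2}-\frac{5u}{32}\right]
\geq\frac{u^3}{2}\left[\frac25-\frac5{16}\right]\geq0 . \qedhere
\]
\end{proof}

Call cell $j$ \emph{$\alpha$-high} if $\alpha^2q^j\geq24$.

\begin{lemma}
\label{LEM:sandwich}
If at most $r$ of the $\alpha$-high cells are occupied, then
\[
-\frac1n\sum_iU(-\alpha X_i)\leq\alpha\,[T^+(\alpha)-T^-(\alpha)]
\leq\frac1n\sum_iU(\alpha X_i).
\]
\end{lemma}

\begin{proof}
Fix a sign and put $u_i=\alpha(X_i)_\pm$. The function $(1-\alpha^2z/6)_+$ is
convex, so it lies below $Ip$ for every admissible $p$. By \eqref{EQN:linear} and
Lemma~\ref{LEM:envelope},
\[
\alpha T^\pm(\alpha)\geq\frac1n\sum_i(u_i-u_i^3/6)_+\geq-\frac1n\sum_iU(-u_i).
\]

For an upper bound, one admissible polynomial is enough. Let $Z$ be the set of
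numbers $\alpha^2q^j\geq24$ such that $q^j$ is an endpoint of an occupied cell.
Such a cell is $\alpha$-high, so $\#Z\leq2r$. Summing a geometric series shows that
$\gamma=1/6-\sum_{\zeta\in Z}2/\zeta$ lies in $[0,1/6]$. With $y=\alpha^2z$, set
\[
p(z)=(1-\gamma y/4)^4\prod_{\zeta\in Z}(1-y/\zeta)^2 .
\]
This is nonnegative and has degree at most $D$. For $0\leq y\leq24$ it is a product
of factors $1-t$, where each $t$ is in $[0,1]$ and the $t$'s add up to $y/6$. On
that range, then, $1-y/6\leq p(z)\leq e^{-y/6}$. In particular $p$ is admissible.

Since $p(z)=0$ when $y\in Z$, the bound $p(z)\leq e^{-\alpha^2z/6}$ holds at both
endpoints of every occupied cell. So \eqref{EQN:linear} and
Lemma~\ref{LEM:envelope} give $\alpha T^\pm(\alpha)\leq n^{-1}\sum_iU(u_i)$.
Combine the bounds for the two signs, using $U(0)=0$.
\end{proof}

\begin{lemma}
\label{LEM:sparse}
With probability at least $1-\delta/4$, for every $\theta\geq\mu(1-\epsilon)$ at
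most $r$ of the $\alpha_\theta$-high cells are occupied.
\end{lemma}

\begin{proof}
The set of $\alpha_\theta$-high cells shrinks as $\theta$ grows, so it is enough to
treat $\alpha=\alpha_{\mu(1-\epsilon)}$. Let $b=a/(1-\epsilon)$. By
\eqref{EQN:basic},
\[
\alpha\mu=Gb\leq\frac14,\qquad
nVb^2=\frac{n\epsilon^2}{V(1-\epsilon)^2}
\leq\frac{25}{16}\left(\frac{10L}{3}+\frac1{25}\right)\leq6L .
\]
Let $j_0$ be the first $\alpha$-high cell. If $x$ is in cell $j_0+i$ with $i\geq1$,
then $\alpha^2x^2\geq24q^{i-1}$, and hence $\alpha^2(x-\mu)^2\geq21q^{i-1}$. By
Chebyshev's inequality, the expected number of samples in that cell is at most
\[
\frac{nc^2G^2b^2}{21q^{i-1}}\leq\frac{nVb^2}{21q^{i-2}}\leq Lq^{2-i}.
\]
Put $\ell=\lceil\log_qL\rceil$ and set aside the $\ell+3$ cells
$j_0,\ldots,j_0+\ell+2$. The $k$th cell after these has expected count at most
$q^{-k}$.

If more than $r$ high cells are occupied, then at least
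$s=\lceil\sqrt{2L/\ln q}\rceil+1$ of the later cells are. By a union bound over
$s$-tuples of distinct samples, the chance that $s$ given cells are all occupied is
at most the product of their expected counts. So the probability of failure is at
most
\[
\sum_{1\leq k_1<\cdots<k_s}q^{-(k_1+\cdots+k_s)}=\prod_{i=1}^s\frac1{q^i-1}
\leq q^{-s(s-1)/2}\leq e^{-L}=\frac\delta4 . \qedhere
\]
\end{proof}

\subsection{The second step of the algorithm}

Since $\alpha_\theta\theta=Ga$, comparing $M(\theta)$ with $\theta$ amounts to
comparing the middle term of Lemma~\ref{LEM:sandwich} with $Ga$. The outer terms
are handled by Chernoff bounds, as in~\cite{catoni2012,huber2017}. Let
$\kappa=\epsilon^2(1-2\eta)/(2V)$, so that $e^{-n\kappa}\leq\delta/4$.

\begin{lemma}
\label{LEM:low}
For $\theta=\mu(1-\epsilon)$, with probability at least $1-\delta/4$,
\[
-\frac1n\sum_iU(-\alpha_\theta X_i)>Ga .
\]
\end{lemma}

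\begin{proof}
Let $v=aX/\theta$ and $b=\mean[v]=a/(1-\epsilon)$. Then
$U(-\alpha_\theta X)=G\ln(1-v+Gv^2/2)$ and $\mean[Gv^2]\leq(V+1)b^2$. By Markov's
inequality, the probability of failure is at most $[e^a(1-x)]^n$, where
$x=b-(V+1)b^2/2\in(0,1)$. Use $\ln(1-x)\leq-x-x^2/2$ and
$x^2\geq b^2-(V+1)b^3$ to get
\begin{align*}
a+\ln(1-x)&\leq-\epsilon b+\frac{Vb^2}{2}+\frac{(V+1)b^3}{2}\\
&=-\frac{\epsilon^2}{2V}\left[1-\frac{\epsilon^2}{(1-\epsilon)^2}
-\frac{\epsilon(V+1)}{V^2(1-\epsilon)^3}\right].
\end{align*}
As $\epsilon\leq1/5$, the bracket is at least
$1-\epsilon-2\epsilon(V^{-1}+V^{-2})\geq1-2\eta$. So the probability of failure is
at most $e^{-n\kappa}$.
\end{proof}

On the other side, the bound must hold for all large $\theta$ at once.

\begin{lemma}
\label{LEM:high}
With probability at least $1-\delta/2$, for every $\theta\geq\mu(1+\epsilon)$,
\[
\frac1n\sum_iU(\alpha_\theta X_i)<Ga .
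\]
\end{lemma}

\begin{proof}
Let $v_i=aX_i/[\mu(1+\epsilon)]$, $b=\mean[v_i]=a/(1+\epsilon)$, and
$Y_i=v_i+Gv_i^2/2\geq-1/2$. Write $\theta=\mu(1+\epsilon)/\lambda$ with
$\lambda\in(0,1]$. Since $\lambda^2\leq\lambda$,
\[
\frac1{Gn}\sum_iU(\alpha_\theta X_i)\leq F(\lambda),
\qquad\text{where }F(\lambda)=\frac1n\sum_i\ln(1+\lambda Y_i).
\]
The function $F$ is concave, so it suffices that $F(1)<a$ and $F'(1)\geq0$.

First, $\mean[1+Y_i]\leq1+b+(V+1)b^2/2\leq\exp(b+Vb^2/2)$. Also
\[
a-b-\frac{Vb^2}{2}=\frac{\epsilon^2}{2V}
\left[1-\frac{\epsilon^2}{(1+\epsilon)^2}\right]\geq\kappa .
\]
Markov's inequality gives $\prob(F(1)\geq a)\leq e^{-n\kappa}$.

Next, $nF'(1)=\sum_iY_i/(1+Y_i)\geq\sum_i\xi(v_i)$, where
\[
\xi(v)=1-\frac1{1+v+v^2/2}=\frac{v(v+2)}{(v+1)^2+1}.
\]
The first form shows that $|\xi|\leq1$. It also gives $\xi(v)\geq v-v^2/2$, because
$(1+v+v^2/2)(1-v+v^2/2)\geq1$. The second form gives
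$|\xi(v)|\leq|v|(1+\sqrt2)/2$, so $\xi(v)^2\leq3v^2/2$. Hence
$e^{-\xi}\leq1-\xi+\xi^2\leq1-v+2v^2$, and
\[
\mean[e^{-\xi(v_i)}]\leq1-b+2(V+1)b^2\leq e^{-b(1-2\eta)}\leq e^{-\kappa}.
\]
Therefore $\prob(F'(1)<0)\leq e^{-n\kappa}$ as well.
\end{proof}

With probability at least $1-\delta$, the events of
Lemmas~\ref{LEM:sparse}, \ref{LEM:low} and~\ref{LEM:high} all occur.
Lemma~\ref{LEM:sandwich} then gives $M(\theta)>\theta$ at
$\theta=\mu(1-\epsilon)$, and $M(\theta)<\theta$ for all
$\theta\geq\mu(1+\epsilon)$. So $|\hat\mu-\mu|\leq\epsilon\mu$, which proves
Theorem~\ref{THM:upper}.

\section{Lower bound on the number of averages}
\label{SEC:lower}

The plan is to build two data sets that have the same sum of $f$ but call for
different answers. The values of $f$ at $2d$ widely separated points are linearly
dependent. The positive terms of a dependence will supply one data set, and the
negative terms the other. For this to work, the dependence needs one term that
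controls the mean, with only small coefficients on the points above it.

\begin{lemma}
\label{LEM:kernel}
Let $m=2d$, $v_1,\ldots,v_m\in\real^d$, $R\geq8$, and $B=9Rm^4$. For $k\geq1$ put
\[
\phi(k)=1/(Rk^3),\qquad \phi(-k)=\min\{(4R)^k,B\}.
\]
There are an index $i$ and reals $w_1,\ldots,w_m$ such that $\sum_jw_jv_j=0$,
$w_i=1$, and $|w_j|\leq\phi(j-i)$ for all $j\neq i$.
\end{lemma}

\begin{proof}
Suppose not. Then each $v_i$ lies outside the compact, convex, symmetric set
$\{\sum_{j\neq i}w_jv_j:|w_j|\leq\phi(j-i)\}$. So there are linear functionals
$\ell_i$ with
\[
\ell_i(v_i)=1>\sum_{j\neq i}\phi(j-i)\,|\ell_i(v_j)| .
\]
The matrix $H_{ij}=\ell_i(v_j)$ has rank at most $d$. Write $H=H'+H''$, where
$H''$ holds the entries in positions $(i,i-k)$ with $(4R)^k>B$ and $H'$ holds the
rest.

Each row of $H''$ has absolute sum at most $1/B$, and each row of $H'$ has absolute
sum at most $2Rm^3$. So the operator norms satisfy $\|H''\|\leq\sqrt m/B$ and
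$\|H'\|\leq2Rm^3\sqrt m$. Because $H'+H''$ has rank at most $d$, the $d$ smallest
singular values of $H'$ are at most $\|H''\|$. Thus
\[
|\det H'|\leq(2Rm^4/B)^d=(2/9)^d .
\]

On the other hand, $H'$ is similar to the matrix with entries
$(2R)^{i-j}H'_{ij}$. At each off-diagonal position assigned to $H'$ we have
$(2R)^{i-j}\leq\phi(j-i)/2$. So this matrix has unit diagonal and off-diagonal
absolute row sums at most $1/2$. By Gershgorin's theorem its eigenvalues have
modulus at least $1/2$. Hence $|\det H'|\geq(1/4)^d$, a contradiction.
\end{proof}

A data set contains each value a whole number of times, so the coefficients must be
rounded without changing the sum. This is the only place where continuity is used.
The proof is the Borsuk--Ulam argument behind the Hobby--Rice
theorem~\cite{hobbyr1965}, iterated in the manner of Stromquist and
Woodall~\cite{stromquistw1985}.

\begin{lemma}
\label{LEM:round}
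Let $f:[0,Y]\to\real^d$ be continuous with $f(0)=0$. Call $f(x)-f(x')$ a
\emph{chord} when $x,x'\in[0,Y]$. For any $x_1,\ldots,x_m\in[0,Y]$ and
$t_1,\ldots,t_m\in[0,1]$, the vector $\sum_jt_jf(x_j)$ is a sum of $m+d$ chords.
\end{lemma}

\begin{proof}
We first show that if $v$ is a sum of $k$ chords, then $v/2$ is a sum of at most
$(k+d)/2$ chords. Joining translates of the $k$ arcs of $f$ gives a continuous path
$\Gamma:[0,k]\to\real^d$ from 0 to $v$. The increment of $\Gamma$ over any interval
lying between two consecutive integers is a chord.

For a unit vector $s\in\real^{d+1}$, cut $[0,k]$ into consecutive intervals of
lengths $ks_0^2,\ldots,ks_d^2$. Add up the increments of $\Gamma$ over these
intervals, giving the $l$th one the sign of $s_l$. This defines a continuous odd map
from the $d$-sphere to $\real^d$, and by the Borsuk--Ulam theorem it has a zero. At a
zero, the intervals of each sign have increments totaling $v/2$. Cutting also at the
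integers leaves at most $k+d$ pieces, so one of the signs has at most $(k+d)/2$ of
them.

Each $f(x_j)$ is a chord, and so is 0. Hence if $v$ is a sum of $m+d$ chords, then
so is $(v+\sum_{j\in J}f(x_j))/2$ for any $J\subseteq\{1,\ldots,m\}$. Starting from
$v=0$ and repeating proves the lemma for all dyadic $t_j\in[0,1)$. The sums of $m+d$
chords form a compact set, which gives the general case.
\end{proof}

The next lemma finds a distribution under which a given data set is reasonably
likely.

\begin{lemma}
\label{LEM:type}
Consider a list $z_1,\ldots,z_n$ that contains the value $\beta$ and at most $k$
other distinct values, each of the latter at most $h\geq1$ times. Let $\omega$ be a
function with values in $(0,1]$, and let $X$ equal $z_l$, where the index $l$ is
chosen with probability proportional to $\omega(z_l)$. Then $X_1,\ldots,X_n$ is a
rearrangement of the list with probability at least
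$(e\sqrt h)^{-k}\prod_l\omega(z_l)$.
\end{lemma}

\begin{proof}
If $z$ appears $N_z$ times, then $\prob(X=z)\geq\omega(z)N_z/n$. Put
$\pi(j)=j^je^{-j}/j!$. The multinomial formula bounds the probability below by
\[
\prod_l\omega(z_l)\cdot\frac{\prod_z\pi(N_z)}{\pi(n)} .
\]
The function $\pi$ is decreasing, so $\pi(N_\beta)\geq\pi(n)$. For the other values
use Stirling's bound $\pi(j)\geq1/(e\sqrt j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:lower}]
Take $C\geq C_1=2\cdot10^{12}$. We may assume that $f(0)=0$, and that
$d\leq\sqrt L$, since otherwise there is nothing to prove. Note that
$\ln(1/\delta)\geq L/2$ and $L>2$. Set $\Lambda=n\epsilon^2/c^2\leq SL$.

The following observation is used twice. Suppose two nonnegative distributions
satisfy \eqref{EQN:class}, with means such that
$\mu_1(1-\epsilon)>\mu_2(1+\epsilon)$. No output is correct for both. So each
possible value of $\sum_if(X_i)$ has probability at most $\delta$ under at least
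one of them.

\emph{A first bound on $n$.} Let $p=9\epsilon^2/c^2\leq1/10$. Compare the constant 1
with the variable that equals $1+3\epsilon/p$ with probability $p$ and 1 otherwise.
The latter has mean $1+3\epsilon$ and variance at most $c^2$. The sample of all ones
shows that $(1-p)^n\leq\delta$. Since $-\ln(1-p)\leq10\epsilon^2/c^2$, this gives
$\Lambda\geq L/20$.

\emph{Two lists with the same sum.} Put
\[
N=\lceil2000\Lambda\rceil\leq2010\Lambda,\qquad R=10^6S^2,\qquad K=16R,\qquad m=2d.
\]
Apply Lemma~\ref{LEM:kernel} to $v_j=f(K^j)$ to get $i$ and $w$, and let $y=K^i$.
Apply Lemma~\ref{LEM:round} on $[0,K^m]$ to the fractional parts of the numbers
$Nw_j$. The result is an identity
\[
\sum_{j=1}^m\lfloor Nw_j\rfloor f(K^j)+\sum_{l=1}^{3d}[f(x_l)-f(x_l')]=0 .
\]
Let the first list hold the arguments of the terms with positive coefficients,
counted with multiplicity. Let the second hold those with negative coefficients. The
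two lists have the same sum of $f$, and each can be divided into
\begin{itemize}
\item $N$ copies of $y$, in the first list only;
\item \emph{low} entries: at most $N\phi(-k)$ copies of $yK^{-k}$ for each $k\geq1$;
\item \emph{high} entries: at most $N\phi(k)$ copies of $yK^{k}$ for each $k\geq1$;
\item at most $m+3d=5d$ \emph{stray} entries in $[0,K^m]$.
\end{itemize}
Pad the shorter list with zeros to a common length $h$. Then
\[
N\leq h\leq2mNB=576NRd^5\leq C_1S^2L^3\Lambda\leq c^2\Lambda/\epsilon=\epsilon n .
\]
Finally, add to each list $n-h$ copies of $\beta=Ny/(10\epsilon n)$, noting that
$\beta\leq y$. The lists now have length $n$, and they still have the same sum of
$f$.

\emph{The two distributions.} Form a distribution from each list as in
Lemma~\ref{LEM:type}, with $\omega(z)=1$ for $z\leq y$ and $\omega(z)=y^2/z^2$ for
$z>y$. The total weight of either list is between $(1-\epsilon)n$ and $n$.

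Consider the sum of $\omega(z)z$ over the first $h$ entries. The low entries
contribute at most $Ny\sum_{k\geq1}4^{-k}=Ny/3$. Since
$5d\leq5L\leq100\Lambda\leq N/20$, there are at most $2N/R+5d\leq N/6$ high and
stray entries, and each contributes at most $y$. So the sum is at least
$Ny=10\epsilon n\beta$ for the first list and at most half of that for the second.
The two means therefore satisfy
\[
\mu_1\geq(1+9\epsilon)\beta,\qquad(1-\epsilon)\beta\leq\mu_2\leq(1+6\epsilon)\beta .
\]
As $\epsilon<1/15$, this implies $\mu_1(1-\epsilon)>\mu_2(1+\epsilon)$.

The same count shows that the sum of $\omega(z)z^2$ over the first $h$ entries is at
most $3Ny^2/2$. Using $(z-\beta)^2\leq z^2+\beta^2$ for those entries, both
distributions have
\[
\mean[(X-\beta)^2]\leq\frac{3Ny^2/2+\epsilon n\beta^2}{(1-\epsilon)n}
=\frac{150c^2\Lambda/N+\epsilon}{1-\epsilon}\,\beta^2\leq\frac{c^2\beta^2}{10}.
\]
So both satisfy \eqref{EQN:class}.

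\emph{The probability of the lists.} Only high and stray entries can have
$\omega<1$. For either list,
\[
-\sum_l\ln\omega(z_l)\leq\sum_{k\geq1}\frac{N}{Rk^3}\,2k\ln K+5d\cdot2m\ln K
\leq\left(\frac{4N}{R}+20d^2\right)\ln K .
\]
Each list has at most $m+3d+1\leq6d$ distinct values other than $\beta$. By the
observation above, one of the lists, taken up to rearrangement, has probability at
most $\delta$ under its own distribution. Lemma~\ref{LEM:type} now gives
\[
L/2\leq(4N/R)\ln K+20d^2\ln K+6d+3d\ln h .
\]
Since $N\leq2010SL$ and $\ln K\leq9S$, the first term on the right is at most $L/8$.
Also $h\leq C_1S^3L^4$, and $12d\ln L\leq12d\sqrt L\leq L/8+288d^2$. Hence
\[
L/4\leq20d^2\ln(16\cdot10^6S^2)+6d+3d\ln(C_1S^3)+288d^2 .
\]
Because $S\geq2$, the right side is at most an absolute constant times $d^2\ln S$.
Taking $C$ large enough completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:tradeoff}]
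For $d\geq100$, take $q=\lceil\exp(1600L/d^2)\rceil$ in Theorem~\ref{THM:upper}. The
scheme uses at most $50+d/2\leq d$ averages, so $S_d\leq2V/c^2\leq4q$. For $d<100$,
the sample mean and Chebyshev's inequality give
$S_d\leq e^L\leq\exp(10^4L/d^2)$. In the other direction, Theorem~\ref{THM:lower}
with $S=2+S_d$ and $\epsilon$ small gives $\ln(2+S_d)\geq L/(Cd^2)$, and trivially
$\ln(2+S_d)\geq\ln2$.
\end{proof}

\section{Applications}
\label{SEC:applications}

\subsection{Approximate counting on many machines}

For a self-reducible problem~\cite{jerrumvv1986}, the target is recovered from a
product of $k$ probabilities, each at least $1/M$. Estimating each one from $k(M-1)$
independent draws and multiplying gives a nonnegative $X$ that satisfies
\eqref{EQN:class} with $c^2=e-1$ (see~\cite[Section 4]{huber2017}). The linear
extensions of a poset can be counted in this way. In such problems the possible
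values of $\mu$ span exponentially large ratios, so a level for damping outliers
cannot be set beforehand.

Suppose the copies of $X$ are generated on separate machines. Since $X\geq0$, the
averages $A_k^-$ vanish. With $q=2$, each machine keeps at most $25+13\sqrt L$
running totals and reports them once. Adding the reports and running Step 2 gives an
$(\epsilon,\delta)$-approximation with scale factor 2. No pilot estimate has to be
sent back to the machines, and it does not matter how the $n$ samples are divided
among them. The functions being summed do not involve $\epsilon$ or $c$, so the totals
can later be extended with more samples to reach a smaller $\epsilon$.

\subsection{Limits of the results}

Both theorems count real numbers. Step 2 relies on cancellation between large totals,
and no saving in bits is claimed. The constants in the bounds on $d$ have not been
optimized. Theorem~\ref{THM:lower} applies when one fixed map $f$ is used for every
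sample, so it does not cover random maps, or maps that depend on the index of the
sample as in median-of-means. It also needs $\epsilon$ to be at most a constant times
$L^{-3}$ when $c$ and $S$ are fixed. The number of averages needed when $\epsilon$ is
held fixed and $\delta\to0$ remains open.

\end{document}
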